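\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\nn}{\langle n\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Convergence of Gauss-Seidel iterative methods in arbitrary order for linear systems with general $H$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ostrowski proved that the Gauss-Seidel method converges for an invertible $H$-matrix in every order that visits each unknown infinitely often. We determine what happens for the other nonsingular general $H$-matrices. All matrices are assumed to have nonzero diagonal entries. The method converges in every almost cyclic order if and only if it converges in each of the $n!$ cyclic orders. It converges in every order that visits each unknown infinitely often if and only if the block Gauss-Seidel method converges for every ordered partition. Both conditions can be read from the phases of the cycles of the matrix, and for real rational matrices both are coNP-complete. We deduce for which irreducible ray patterns Ostrowski's condition is necessary, and we treat irreducible singular general $H$-matrices as well. For almost cyclic orders with bounded delays we give a necessary and sufficient condition valid for all nonsingular complex matrices. It shows that the Chazan-Miranker condition, necessary in the real case, is not necessary in the complex case. We also correct a criterion for the symmetric Gauss-Seidel method.
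\end{abstract}

\section{Introduction}

We study the iterative solution of
\begin{equation}\label{sys}
Ax=b,\qquad A=(a_{ij})\in\mathbb{C}^{n\times n}.
\end{equation}
The diagonal part $D_A$ of $A$ is nonsingular throughout, and so is $A$ unless we say otherwise. Let $B=(b_{ij})=I-D_A^{-1}A$ be the Jacobi matrix. To \emph{relax} an index $i\in\nn=\{1,\dots,n\}$ is to replace $x_i$ by $(Bx+D_A^{-1}b)_i$. The Gauss-Seidel method in the \emph{order} $\sigma_1,\sigma_2,\dots$ relaxes $\sigma_t$ at step $t$. An order is
\begin{itemize}
\item \emph{cyclic} if it repeats one permutation of $\nn$;
\item \emph{almost cyclic} if, for some \emph{gap bound} $s$, any $s$ consecutive terms contain all indices;
\item \emph{free} if every index occurs infinitely often.
\end{itemize}
The forward and backward methods (FGS, BGS) are cyclic. The symmetric method (SGS) is almost cyclic, and so is any method that chooses a new permutation for each sweep. A method \emph{converges} if the error tends to zero for every initial error.

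The matrix $A$ is an \emph{invertible $H$-matrix} if $\rho(|B|)<1$, a \emph{mixed $H$-matrix} if $\rho(|B|)=1$, and a \emph{general $H$-matrix} in either case \cite{Bru}. All weakly diagonally dominant matrices are general $H$-matrices. Ostrowski proved convergence in every free order for Hermitian positive definite matrices \cite{O54} and for invertible $H$-matrices \cite{O56}. Chazan and Miranker \cite{CM} allowed outdated values to be used, and showed that $\rho(|B|)<1$ is then necessary and sufficient for real matrices. Zhang, Ye, Zhong and Luo \cite{Z} took up the mixed case for the forward, backward and symmetric methods. They found that FGS fails for an irreducible mixed $H$-matrix exactly when the arguments of its entries form what they call a $\psi$-ray pattern.

This leaves open how far the theorems of Ostrowski and of Chazan and Miranker extend into the mixed class. Two matrices show that the answer is not obvious.

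\begin{example}\label{ex1}
The matrices
\[
A_1=\begin{bmatrix}1&0&-1\\0&1&-1\\-1&1&2\end{bmatrix},\qquad
A_2=\begin{bmatrix}2&-1&1\\1&2&1\\1&1&2\end{bmatrix}
\]
are nonsingular mixed $H$-matrices; the second comes from \cite{Z}. For $A_1$ every cyclic order has a nilpotent iteration matrix. However, relaxing $2$ and then the pair $1,3$ a total of $m$ times multiplies the third component of the error by $-(1-2^{1-m})$. Taking $m=2,3,4,\dots$ gives a free order that does not converge. We shall see that $A_1$ still gives convergence in every almost cyclic order, and $A_2$ in every free order.
\end{example}

Our main result reduces all time-varying orders to single sweeps. For a nonsingular general $H$-matrix, convergence in all almost cyclic orders is equivalent to convergence in all cyclic orders (Theorem \ref{main1}). Convergence in all free orders is equivalent to convergence of block Gauss-Seidel for all ordered partitions (Theorem \ref{main2}). In both cases the only obstruction is an explicit ray pattern. We then find all irreducible ray patterns for which Ostrowski's condition is necessary (Theorem \ref{conv}), and prove that the two criteria are coNP-complete for real rational matrices (Theorem \ref{hard}). Theorem \ref{delay} settles convergence under almost cyclic orders with bounded delays for all nonsingular complex matrices.

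Earlier results on varying orders at $\rho(|B|)=1$ require a positive diagonal entry in the iteration matrix \cite{LM} or a damped step \cite{TBT}, and a Gauss-Seidel step has neither. For one fixed splitting of a singular $M$-matrix, the criterion obtained by counting arcs on cycles is due to Schneider \cite{Sch}. For finite sets of matrices that are nonexpansive in a polytope norm, and for stochastic matrices, convergence of all products can be tested on periodic products \cite{Gu,LW,BO}, but the general bounds on the period are exponential in $n$. In Theorem \ref{main1} the period is $n$. Recent work on randomized and asynchronous Gauss-Seidel methods assumes that $A$ is positive definite or an invertible $H$-matrix \cite{FS,CaM}.

Section 2 fixes notation and collects elementary lemmas. Section 3 introduces ray matrices and proves the rigidity lemma on which the main theorems rest. Section 4 treats arbitrary orders and Section 5 treats delays. Examples follow in Section 6 and conclusions in Section 7.

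\section{Preliminaries}

We write $M(\alpha)$ for the principal submatrix on $\alpha\subseteq\nn$, $|M|$ for the matrix of moduli, and $\one$ for the vector of ones. Unless another norm is specified, $\|\cdot\|$ is the maximum norm.

The graph of $B$ has an arc $(i,j)$ when $b_{ij}\ne0$. The \emph{phase} of this arc is $g_{ij}=b_{ij}/|b_{ij}|$, and the phase $\gamma(\omega)$ of a directed walk $\omega$ is the product of the phases of its arcs. A \emph{cycle} is a simple directed cycle. A \emph{component} is the vertex set $K$ of a strongly connected component. We put $\rho_K=\rho(|B(K)|)$ and call $K$ \emph{critical} if $\rho_K=1$. Note that $\det A=\prod_K\det A(K)$.

A diagonal similarity of $B$ affects neither convergence nor the phases of cycles. By the Perron-Frobenius theorem we may therefore assume that
\begin{equation}\label{norm}
\text{all row sums of }|B(K)|\text{ equal }\rho_K\quad\text{for each component }K,
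\end{equation}
and we do so in all estimates. If $K$ is critical and $\alpha\subsetneq K$, then $\rho(|B(\alpha)|)<1$. Hence all principal submatrices of a nonsingular general $H$-matrix are nonsingular.

Relaxing $i$ multiplies the error by $P_i=I-e_ie_i^T(I-B)$. A \emph{word} $w$ is a finite sequence of indices, and $P_w$ is the corresponding product. A \emph{round} is a word containing every index. If $A$ is irreducible and $\rho(|B|)\le1$, then (\ref{norm}) gives $\|P_i\|\le1$, and $\|P_w\|\le\rho(|B|)$ for every round $w$.

A \emph{ranking} is a map $r:\nn\to\mathbb{Z}$. Its level sets, in increasing order, form an ordered partition. Write $B=L_r+U_r$, where $U_r$ contains the entries $b_{ij}$ with $r(i)<r(j)$ and $L_r$ contains the others. The block Gauss-Seidel matrix of the partition is
\[
H_r=(I-L_r)^{-1}U_r .
\]
Injective rankings correspond to cyclic orders. Since $\det(\lambda(I-L_r)-U_r)$ factors over the components, the spectrum of $H_r$ is the union of the spectra of the corresponding matrices for the $A(K)$.

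\begin{lemma}[Wielandt; see \cite{BP}]\label{wie}
Let $M$ be irreducible. All cycles of $M$ have phase $1$ if and only if $W^{-1}MW=|M|$ for a unitary diagonal $W$. If $\rho(|M|)=1$, this holds if and only if $I-M$ is singular.
\end{lemma}

\begin{lemma}\label{approx}
Suppose that $\|P_i\|\le1$ for all $i$ in some induced norm, and that $\rho(|B(\alpha)|)<1$ for every level set $\alpha$ of $r$. Then $H_r$ is a limit of matrices $P_w$ with $w$ a round, so $\|H_r\|\le1$. If $H_rv=\lambda v$, $|\lambda|=1$ and $\varepsilon>0$, there are rounds $w_1,w_2,\dots$ with
\[
\|P_{w_k}\cdots P_{w_1}v-\lambda^kv\|\le\varepsilon\qquad(k\ge1).
\]
\end{lemma}

\begin{proof}
Each $A(\alpha)$ is an invertible $H$-matrix, so repeated sweeps through $\alpha$ converge to the exact block step on $\alpha$. This gives the first statement. For the second, choose $w_k$ with $\|(P_{w_k}-H_r)v\|\le2^{-k}\varepsilon$ and add the errors.
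\end{proof}

\begin{lemma}\label{comp}
If the method fails to converge for $A(K)$ in some free (almost cyclic) order, where $K$ is a component, then the same is true for $A$.
\end{lemma}

\begin{proof}
After each step insert all indices outside $K$, and start from an error that vanishes outside $K$. The error stays zero at the indices outside $K$ that are reachable from $K$. So the iteration on $K$ is unchanged.
\end{proof}

Let $\mathcal{W}$ denote either the set of all words, or the set of words in which any $s$ consecutive letters contain all indices, for a fixed $s$.

\begin{lemma}\label{pert}
Let $A$ be irreducible with $\rho(|B|)\le1$. Suppose that there are $N$ and $\theta<1$ such that
\begin{equation}\label{unif}
\|P_w\|\le\theta\quad\text{whenever }w\in\mathcal{W}\text{ is a concatenation of }N\text{ rounds}.
\end{equation}
Then there is a constant $c$ with the following property. If at each step of a word in $\mathcal{W}$ a number of modulus at most $\eta$ is added to the new value, the final vector changes by at most $c\eta$.
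\end{lemma}

\begin{proof}
By linearity we may start from zero. Suppose first that the word uses only a proper subset $\alpha$ of the indices. With $v=(I-|B(\alpha)|)^{-1}\one$, every step preserves the bounds $|x_i|\le\eta v_i$, $i\in\alpha$. So the result has norm at most $c_0\eta$, where $c_0$ depends only on $A$. A round whose last letter occurs only once therefore produces at most $(c_0+1)\eta$.

Cut a general word into rounds of this kind and a remainder that omits an index. The contribution of a piece that is followed by $m$ rounds is damped by $\theta^{\lfloor m/N\rfloor}$. Summing over $m$ gives the bound.
\end{proof}

\section{Ray matrices, extremal histories and their properties}

\begin{definition}\label{ray}
An arc $(i,j)$ is an \emph{ascent} of the ranking $r$ if $r(i)<r(j)$. Let $a_r(\omega)$ be the number of ascents on the walk $\omega$. An irreducible matrix $A$ is an \emph{$r$-ray matrix} if there is $\lambda$ with $|\lambda|=1$ such that
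\begin{equation}\label{rayeq}
\gamma(C)=\lambda^{a_r(C)}\quad\text{for every cycle }C.
\end{equation}
\end{definition}

By Lemma \ref{wie}, applied to $L_r+\lambda^{-1}U_r$, condition (\ref{rayeq}) is equivalent to
\begin{equation}\label{gauge}
W^{-1}BW=|L_r|+\lambda|U_r|\quad\text{for some unitary diagonal }W.
\end{equation}
For $r(i)=i$ and $\lambda=e^{\iu\psi}$ this is the $\psi$-ray condition of \cite{Z}. The next lemma is the block form of \cite[Lemma 4.7]{Z}.

In the rest of this section $A$ is an irreducible mixed $H$-matrix, possibly singular. Thus $n\ge2$ and $|B|$ is stochastic.

\begin{lemma}\label{eig}
Let $r$ be nonconstant. Then $\rho(H_r)\le1$, and a number $\lambda$ of modulus one is an eigenvalue of $H_r$ if and only if (\ref{rayeq}) holds.
\end{lemma}

\begin{proof}
The bound follows from Lemma \ref{approx}. The number $\lambda$ is an eigenvalue if and only if $I-L_r-\lambda^{-1}U_r$ is singular. Now apply Lemma \ref{wie}.
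\end{proof}

We next describe the limits of long runs of the method in which the error hardly decreases. In a free order some indices may be relaxed arbitrarily often between two visits to another index. The limit is therefore indexed by a general linearly ordered set.

\begin{definition}\label{hist}
An \emph{extremal history} is a nonempty linearly ordered set of \emph{events}. Each event $e$ has a \emph{label} in $\nn$ and a \emph{value} $x(e)$ of modulus one, and the following conditions hold.
\begin{itemize}
\item[(H1)] If $e$ has label $i$ and $(i,j)$ is an arc, there is a last event $\pi_j(e)$ of label $j$ before $e$, and $x(e)=g_{ij}\,x(\pi_j(e))$.
\item[(H2)] For each $e$, the set $\{f:f\ge e\}$ is a finite union of intervals, each of which omits some label.
\end{itemize}
The history is \emph{discrete} if all the sets $\{f:f\ge e\}$ are finite.
\end{definition}

A walk starting at the label of $e$ determines, through the maps $\pi_j$, a decreasing sequence of events starting at $e$. In particular every label occurs before any given event. Moreover:
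\begin{itemize}
\item[(H3)] If the walk visits every index infinitely often, the sequence eventually passes below any given event.
\end{itemize}
Otherwise a tail of the sequence would lie in one of the intervals of (H2).

\begin{lemma}\label{extract}
Let $w_k$ be a concatenation of $k$ rounds, and let $x^k$ be vectors with $\limsup\|x^k\|\le1$. Suppose that $(P_{w_k}x^k)_i\to\xi_i$ with $|\xi_i|=1$ for all $i$ in a nonempty set $R$. Then there is an extremal history containing events with the values $\xi_i$, $i\in R$, from which all other events are reached by the maps $\pi_j$. If the $w_k$ have a common gap bound, the history is discrete.
\end{lemma}

\begin{proof}
For each walk $\omega$ starting in $R$ we define a step $t_k(\omega)$ of $w_k$. For the trivial walk at $i$, it is the last step that relaxes $i$. For the extension $\omega j$, it is the last step before $t_k(\omega)$ that relaxes $j$. If $\omega$ has $m<k$ arcs, this step exists and lies in the last $m+1$ rounds. Let $x_k(\omega)$ be the value written at that step when the word is applied to $x^k$.

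There are countably many walks. Pass to a subsequence along which each $x_k(\omega)$ has a limit $x(\omega)$, and the sign of each difference $t_k(\omega)-t_k(\omega')$ is eventually constant. Identify two walks when this sign is zero. They then have the same endpoint and the same limit value. The classes are the events, ordered by these signs and labelled by their endpoints.

We have $|x(\omega)|\le1$, and for $\omega$ ending at $i$,
\[
x(\omega)=\sum_j|b_{ij}|\,g_{ij}x(\omega j).
\]
This is a convex combination of points of the unit disc. If $|x(\omega)|=1$, it follows that $g_{ij}x(\omega j)=x(\omega)$ and $|x(\omega j)|=1$ for every arc $(i,j)$. By induction this holds for all $\omega$. No event of label $j$ lies between $\omega j$ and $\omega$, so (H1) holds.

Let $e_0>\dots>e_m$ be the events given by the initial segments of $\omega$. The events after $e_0$ omit the label of $e_0$. Those strictly between $e_{l+1}$ and $e_l$ omit the label of $e_{l+1}$. A single event also omits a label. This proves (H2). With gap bound $s$, the step $t_k(\omega)$ is among the last $(m+1)s$ steps, so fewer than $(m+1)s$ events follow $\omega$.
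\end{proof}

The following lemma is the central step. It says that the remote past of every extremal history is a block Gauss-Seidel iteration. The reason is that an unknown can change only after each unknown on which it depends has changed. In a strongly connected graph this forces the changes to alternate along every arc. The count resembles the conservation of tokens in marked graphs \cite{CHEP}.

\begin{lemma}\label{rigid}
For every extremal history one of the following holds.
\begin{enumerate}
\item There is a vector $z$ with $z_i=g_{ij}z_j$ on all arcs, such that every sufficiently early event of label $i$ has the value $z_i$.
\item There are a nonconstant ranking $r$ and vectors $z(k)$, $k\le0$, whose entries are values of events, such that
\[
z(k)=H_rz(k-1),\qquad z_i(k)\ne z_i(k-1)\qquad(k\le0,\ i\in\nn).
\]
If the history is discrete, $r$ is injective.
\end{enumerate}
\end{lemma}

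\begin{proof}
\emph{Step 1: runs.} Let $E_i$ be the set of events of label $i$. Call an increasing sequence in $E_i$ \emph{alternating} if consecutive terms have different values. For an arc $(i,j)$, the map $\pi_j:E_i\to E_j$ is nondecreasing. By (H1) it sends alternating sequences to alternating sequences.

We claim that in an interval $J$ omitting the label $l$, an alternating sequence $e_1<\dots<e_m$ of label $i$ has $m\le\operatorname{dist}(i,l)$. This is trivial for $i=l$. Otherwise choose an arc $(i,j)$ with $j$ closer to $l$. If $m\ge2$, then $\pi_j(e_2)>\pi_j(e_1)$, and hence $\pi_j(e_2)>e_1$. So $\pi_j(e_2),\dots,\pi_j(e_m)$ is an alternating sequence in $J$, and the claim follows by induction on the distance.

Split $E_i$ into \emph{runs}, the maximal intervals of $E_i$ on which the value is constant. By the claim and (H2), only finitely many runs meet any set $\{f:f\ge e\}$. We can thus number the runs of $E_i$ by consecutive integers, increasing with time. Let $h(e)$ be the number of the run containing $e$.

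If $E_j$ has finitely many runs and $(i,j)$ is an arc, then $E_i$ has finitely many runs too. By irreducibility all labels then have finitely many runs, and the values of the first runs give case 1. From now on every label has infinitely many runs.

\emph{Step 2: the lags become constant.} For an arc $(i,j)$ and $e\in E_i$, put
\[
\delta_{ij}(e)=h(\pi_j(e))-h(e).
\]
Let $e<e'$ in $E_i$ and $m=h(e')-h(e)$. Then $h(\pi_j(e'))-h(\pi_j(e))\ge m$. For $m=0$ this is monotonicity. For $m>0$, apply $\pi_j$ to an alternating sequence of $m+1$ terms from $e$ to $e'$. Thus $\delta_{ij}(e)$ is nondecreasing in $e$, and it has a limit $\delta_{ij}\in\mathbb{Z}\cup\{-\infty\}$ as $h(e)\to-\infty$.

For an event $t$ let $h_i(t)=\max\{h(e):e\in E_i,\ e\le t\}$. When $t$ is early enough, we can choose for every $i$ an event $f_i\in E_i$ in run $h_i(t)+1$. Since $f_i>t$,
\begin{equation}\label{lag}
h_j(t)\le h(\pi_j(f_i))=h_i(t)+1+\delta_{ij}(f_i).
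\end{equation}
Summing over a cycle $C$ gives $\sum_{(i,j)\in C}\delta_{ij}(f_i)\ge-n$. Let $t$ recede, so that all $h_i(t)\to-\infty$. Every arc lies on a cycle, so all the limits $\delta_{ij}$ are finite. Since the $\delta_{ij}(e)$ are integers, they equal $\delta_{ij}$ on all sufficiently early runs.

Fix $t$ so early that this holds on all runs up to $h_i(t)+1$, for every $i$. Shift the numberings so that $h_i(t)=0$ for all $i$, and adjust the $\delta_{ij}$ accordingly. Then (\ref{lag}) gives $\delta_{ij}\ge-1$. An event $e\le t$ in run $0$ of $E_i$ gives $\delta_{ij}=h(\pi_j(e))\le h_j(t)=0$. So $\delta_{ij}\in\{0,-1\}$.

\emph{Step 3: the ranking.} Let $V_i$ be the set of events that equal or follow some event in run $1$ of $E_i$. These sets are linearly ordered by inclusion. Choose $r$ so that $r(i)<r(j)$ exactly when $V_j\subsetneq V_i$.

If $\delta_{ij}=0$, every event in run $1$ of $E_i$ follows an event in run $1$ of $E_j$, so $V_i\subseteq V_j$. If $\delta_{ij}=-1$, an event in run $1$ of $E_i$ precedes all of run $1$ of $E_j$, so $V_j\subsetneq V_i$. Hence $\delta_{ij}=-1$ exactly on the ascents of $r$.

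If $r$ were constant, the maps $\pi_j$ would never leave the runs numbered $0$, contrary to (H3). In a discrete history $V_i$ has a least element, whose label is $i$, so $r$ is injective.

Finally let $z_i(k)$ be the value on run $k$ of $E_i$. Then $z_i(k)=g_{ij}z_j(k+\delta_{ij})$ for every arc and all $k\le0$. Multiply by $|b_{ij}|$ and sum over $j$ to get $z(k)=L_rz(k)+U_rz(k-1)$. This is case 2.
\end{proof}

\section{Convergence of Gauss-Seidel methods in arbitrary order}

\begin{theorem}\label{main1}
For a nonsingular general $H$-matrix $A$ the following are equivalent.
\begin{itemize}
\item[(a)] The Gauss-Seidel method converges in every almost cyclic order.
\item[(b)] $\rho(H_r)<1$ for every injective ranking $r$; that is, the method converges in every cyclic order.
\item[(c)] There is no critical component $K$ such that $A(K)$ is an $r$-ray matrix for an injective ranking $r$.
\end{itemize}
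\end{theorem}

\begin{theorem}\label{main2}
For a nonsingular general $H$-matrix $A$ the following are equivalent.
\begin{itemize}
\item[(a)] The Gauss-Seidel method converges in every free order.
\item[(b)] $\rho(H_r)<1$ for every ranking $r$; that is, block Gauss-Seidel converges for every ordered partition.
\item[(c)] There is no critical component $K$ such that $A(K)$ is an $r$-ray matrix for some ranking $r$.
\end{itemize}
In this case there are $c$ and $q<1$, depending only on $A$, such that any $k$ rounds, of any lengths, multiply the norm of the error by at most $cq^k$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
For Theorem \ref{main1}, all rankings below are injective and $\mathcal{W}$ is the set of words with a given gap bound. For Theorem \ref{main2}, rankings and words are unrestricted.

Consider the block Gauss-Seidel matrix of one component $K$. If $K$ is not critical, its norm is at most $\rho_K<1$, since it is a limit of rounds. If $r$ is constant on $K$, it is zero. So $\rho(H_r)\ge1$ exactly when there is a critical component on which $r$ is nonconstant and which contributes an eigenvalue of modulus one. Also, a critical $A(K)$ cannot be an $r$-ray matrix for constant $r$, because it would be singular by Lemma \ref{wie}. Lemma \ref{eig} now gives (b)$\Leftrightarrow$(c).

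(a)$\Rightarrow$(b). This is trivial in Theorem \ref{main1}. In Theorem \ref{main2}, suppose that (b) fails, and take a component as above with an eigenvector $v$. Lemma \ref{approx} with $\varepsilon=\|v\|/2$ gives a free order that does not converge for $A(K)$. By Lemma \ref{comp}, (a) fails.

(b)$\Rightarrow$(a). We first prove (\ref{unif}) for each $A(K)$. If $K$ is not critical, it holds with $N=1$. Suppose it fails for a critical $K$. Then for every $k$ there is a concatenation $w_k\in\mathcal{W}$ of $k$ rounds with $\|P_{w_k}\|>1-1/k$. After passing to a subsequence, Lemma \ref{extract} gives an extremal history, which is discrete in the setting of Theorem \ref{main1}.

Case 1 of Lemma \ref{rigid} would give $B(K)z=z$ with $z\ne0$, but $A(K)$ is nonsingular. In case 2 we have $z(0)=H_r^kz(-k)$ and $\|z(0)\|=\|z(-k)\|=1$ for all $k$. So $\rho(H_r)\ge1$ on $K$, and extending $r$ to $\nn$ contradicts (b). This proves (\ref{unif}).

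Now cut the given order into groups of $N$ rounds, with one $N$ for all components. List the components so that arcs leaving a component lead to earlier ones. The errors in the earlier components act on $K$ as perturbations. Let $\eta_m$ bound these during group $m$, and let $u_m$ be the norm of the error on $K$ at the start of that group. By Lemma \ref{pert},
\[
u_{m+1}\le\theta u_m+c\eta_m ,
\]
and the error on $K$ is at most $u_m+c\eta_m$ throughout the group. By induction over the components all errors decay geometrically in $m$, with constants depending only on $A$ and $\mathcal{W}$.
\end{proof}

\begin{remark}
The proof of (a)$\Leftrightarrow$(b) never inverts or commutes the $g_{ij}$. It uses only that they are nonexpansive and that the unit disc is strictly convex. So this equivalence holds, in both theorems, for nonsingular block matrices with $\rho\big((\|B_{ij}\|_2)_{i,j}\big)\le1$. Here $B_{ii}=0$, $B_{ij}=-A_{ii}^{-1}A_{ij}$ for $i\ne j$, and a step solves for one block. One replaces moduli by Euclidean and spectral norms throughout.
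\end{remark}

The rigidity lemma also applies to singular systems, such as the balance equations of an irreducible Markov chain. There the criterion depends only on the graph.

\begin{theorem}\label{sing}
Let $A$ be an irreducible singular general $H$-matrix, and let (\ref{sys}) be consistent. The iterates converge to a solution, for every initial vector and every almost cyclic order, if and only if no injective ranking gives every cycle an even number of ascents. The same holds for free orders, with ``nonconstant'' in place of ``injective''.
\end{theorem}

\begin{proof}
By Lemma \ref{wie} we may assume that $B$ is stochastic. If such a ranking exists, then $H_rv=-v$ for some $v\neq0$, by Lemma \ref{eig}. For injective $r$ the cyclic order then fails to converge. For general $r$, use Lemma \ref{approx} with $\varepsilon=\|v\|/2$.

Conversely, suppose that some order and some initial error fail to give convergence to a solution. By taking real or imaginary parts, we may assume that the error is real. Its largest entry is nonincreasing and its smallest entry is nondecreasing. The two limits differ, since constant vectors lie in $\ker A$. After adding a constant and rescaling, they are $1$ and $-1$.

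Let $x^k$ be the error at step $k$ and let $w_k$ consist of the next $k$ rounds. Along a subsequence, Lemma \ref{extract} gives an extremal history in which both values $1$ and $-1$ occur. All phases are $1$, so the maps $\pi_j$ preserve values. Hence no other value occurs, and by (H3) both values occur arbitrarily early. This excludes case 1 of Lemma \ref{rigid}, where $z$ would be constant. In case 2 we get $z(k)=-z(k-1)$. So $-1$ is an eigenvalue of $H_r$, and Lemma \ref{eig} shows that every $a_r(C)$ is even.
\end{proof}

We now decide when Ostrowski's sufficient condition is necessary. The \emph{ray class} of a matrix consists of all matrices obtained by multiplying its entries by arbitrary positive numbers. For a real matrix this is its sign class.

\begin{theorem}\label{conv}
Let $A_0$ be irreducible, possibly singular, with $n\ge2$.
\begin{enumerate}
\item Suppose $A_0$ is an $r$-ray matrix for some ranking $r$. Then a matrix in its ray class gives convergence in every free order if and only if it is an invertible $H$-matrix.
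\item Otherwise every general $H$-matrix in the ray class gives convergence in every free order, and so do some matrices in the class that are not general $H$-matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Sufficiency is Ostrowski's theorem. Let $A$ be in the class and give convergence in every free order. Then $A$ is nonsingular, and by (\ref{gauge}) we may assume $B=|L_r|+\lambda|U_r|$.

We first show that the $P_w$ are uniformly bounded. A nonzero subspace invariant under all $P_i$ is $\mathbb{C}^n$. Indeed, $(I-P_i)x=a_{ii}^{-1}(Ax)_ie_i$, so the subspace contains some $e_i$. It then contains each $e_j$ with $a_{ji}\ne0$, and hence all $e_j$. In particular the subspace $\{x:\sup_w\|P_wx\|<\infty\}$ is $\{0\}$ or $\mathbb{C}^n$.

Suppose it is $\{0\}$. For $x\ne0$ the vectors $P_wx$ span $\mathbb{C}^n$, so for each $i$ some $P_iP_wx$ is nonzero. Thus from any nonzero vector we can complete a round without reaching zero, and then continue until the norm is at least one. Repeating this gives a free order that does not converge. So the $P_w$ are uniformly bounded, and all $P_i$ are nonexpansive in the norm $\sup_w\|P_wx\|$, where the empty word is included.

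Let $\alpha$ be a level set of $r$, so that $B(\alpha)\ge0$. Start from $x=(B-I)^{-1}\one$ and sweep repeatedly through $\alpha$. The change $y$ in the vector starts at $0$ and is updated by $y_i\leftarrow1+(B(\alpha)y)_i$. It is nondecreasing and bounded. Its limit is positive and satisfies $y=\one+B(\alpha)y$, so $\rho(B(\alpha))<1$.

Lemma \ref{approx} now applies. It gives $\rho(H_r)\le1$, and it shows that an eigenvalue of modulus one would yield a free order that does not converge. Hence the nonnegative matrix $G=(I-|L_r|)^{-1}|U_r|=\lambda^{-1}H_r$ has $\rho(G)<1$. Therefore
\[
(I-|B|)^{-1}=(I-G)^{-1}(I-|L_r|)^{-1}\ge0,
\]
which means $\rho(|B|)<1$.

2. Some cycle has phase different from $1$. So every general $H$-matrix in the class is nonsingular by Lemma \ref{wie}, and Theorem \ref{main2} applies. Take one with $\rho(|B|)=1$; it satisfies (\ref{unif}) for all words. Replace $B$ by $(1+\varepsilon)B$ and treat the extra term as a perturbation in Lemma \ref{pert}. If $c\varepsilon\le1/2$, the norm of the error at most doubles during any word. After $N$ rounds it is therefore multiplied by at most $\theta+2c\varepsilon$, which is less than $1$ for small $\varepsilon>0$.
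\end{proof}

\begin{corollary}\label{tree}
Let $A$ be a real matrix whose undirected graph is a forest, for instance a real tridiagonal matrix. The Gauss-Seidel method converges in every free order if and only if $A$ is an invertible $H$-matrix.
\end{corollary}

\begin{proof}
Only necessity needs proof, and by Lemma \ref{comp} we may assume that $A$ is irreducible with $n\ge2$. Its cycles are the $2$-cycles on the edges of a tree, with phases $\pm1$. Choose $r$ with values in $\{0,1\}$ that changes exactly across the edges of phase $-1$. Then (\ref{rayeq}) holds with $\lambda=-1$, and Theorem \ref{conv} applies.
\end{proof}

Condition (\ref{gauge}) is easy to check for a given ranking. The next theorem shows that there is no polynomial-time test covering all rankings, unless $\mathrm{P}=\mathrm{NP}$. The underlying graph problem is to make an oriented graph acyclic by pushing vertices, which Klostermeyer \cite{Kl} showed to be NP-complete. We give a direct reduction.

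\begin{theorem}\label{hard}
For nonsingular real rational general $H$-matrices, deciding convergence in every almost cyclic order is coNP-complete, and so is deciding convergence in every free order. Both problems remain coNP-complete for $A=\Delta-S$, where $S$ is skew-symmetric with entries $0,\pm1$ and $\Delta=\operatorname{diag}(|S|\one)$.
\end{theorem}

\begin{proof}
Failure is certified by a component $K$ with $\det(I-|B(K)|)=0$, together with $r,\lambda,W$ satisfying (\ref{gauge}) on $K$. Let $d\le n$ be the greatest common divisor of the $a_r(C)$. Since the phases are real, $\lambda^{2d}=1$. If one diagonal entry of $W$ is normalized to $1$, the others are $2d$-th roots of unity too. So the certificate can be checked in polynomial time.

Now let $A=\Delta-S$ have a connected graph, with $n\ge2$. It is a mixed $H$-matrix, it is nonsingular because its symmetric part is positive definite, and $g_{ij}=s_{ij}$. Every $2$-cycle has phase $-1$. So in (\ref{gauge}) we must have $\lambda=-1$, adjacent indices must have different ranks, and we may take $W=\operatorname{diag}(w_i)$ with $w_i=\pm1$. The condition becomes
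\[
s_{ij}w_iw_j=\operatorname{sign}(r(i)-r(j))\quad\text{on all edges}.
\]
This is solvable if and only if there are angles $\phi_i$ with
\begin{equation}\label{angles}
s_{ij}\sin(\phi_i-\phi_j)>0\quad\text{on all edges}.
\end{equation}
Indeed, given $r$ and $w$, map the ranks increasingly into $[0,\pi)$ and add $\pi$ where $w_i=-1$. Conversely, perturb the angles to be distinct modulo $\pi$ and reverse this construction, which gives an injective ranking. So both kinds of convergence fail exactly when (\ref{angles}) is solvable.

The betweenness problem is NP-complete \cite{Op}. It asks for a linear order on a finite set $X$ in which, for each given triple, the second element lies between the other two. Each triple is equivalent to two constraints of the form ``$w$ is smaller than both $u$ and $v$, or larger than both''.

Take as indices the elements of $X$, an index $o$, and one index $p$ for each such constraint. Put $s_{xo}=1$ for $x\in X$, and $s_{up}=s_{vp}=1$, $s_{wp}=-1$ for each constraint. Complete $S$ by skew-symmetry and zeros. With $\phi_o=0$, condition (\ref{angles}) places all $\phi_x$, $x\in X$, in $(0,\pi)$. A suitable $\phi_p$ exists exactly when a diameter separates $\phi_w$ from $\phi_u$ and $\phi_v$. For points of $(0,\pi)$ this is the constraint itself. Hence (\ref{angles}) is solvable if and only if the betweenness instance is.
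\end{proof}

We close the section with the symmetric method. It is stated in \cite[Theorem 4.16 and Corollary 4.17]{Z} that SGS converges for every irreducible nonsingular diagonally equipotent matrix of order $n\ge3$. Example \ref{exsgs} shows that this is false: the $2n\times2n$ matrix used in that proof is not irreducible. Removing its zero columns leads to the correct criterion. A \emph{peak} of a closed walk is a position whose index is larger than the indices just before and just after it, read cyclically.

\begin{theorem}\label{sgs}
Let $A$ be an irreducible nonsingular mixed $H$-matrix. SGS fails to converge if and only if there is $\lambda$ with $|\lambda|=1$ such that every closed walk with $p$ peaks has phase $\lambda^p$. If the zero pattern of $A$ is symmetric, this happens if and only if FGS fails and no index has both a smaller and a larger neighbour.
\end{theorem}

\begin{proof}
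The SGS matrix has norm at most one. Split $B=L+U$ into its strictly triangular parts, and let $|\lambda|=1$. Then $\lambda$ is an eigenvalue exactly when $y=Ly+Ux$, $\lambda x=Ly+\lambda Ux$ has a nonzero solution. Equivalently $I-M$ is singular, where
\[
M=\begin{bmatrix}U&\lambda^{-1}L\\U&L\end{bmatrix}.
\]
An arc $(i,j)$ of $B$ gives arcs from both copies of $i$. They lead to the first copy of $j$ if $i<j$, and to the second copy if $i>j$. Delete the copies that no arc enters. This does not change $\det(I-M)$, and it leaves an irreducible matrix with stochastic modulus. Its closed walks correspond to the closed walks $\omega$ of $B$ and have phases $\gamma(\omega)\lambda^{-p}$. Lemma \ref{wie} gives the first statement.

Let the pattern be symmetric. If $i$ has neighbours $j<i<k$, then the walks $(i,j,i)$ and $(i,k,i)$ and their concatenation have one peak each. The condition forces $\lambda^2=\lambda$. Then all cycles have phase $1$, so $A$ is singular, a contradiction. If there is no such $i$, every ascent ends at a peak, and the condition is that of Lemma \ref{eig} for FGS.
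\end{proof}

\section{Convergence of Gauss-Seidel methods with delays}

A \emph{scheme with bounded delays} consists of an almost cyclic order, with gap bound $s$, and integers $1\le d_j(t)\le s$. At step $t$ it sets
\[
x_i^{(t)}=\sum_jb_{ij}\,x_j^{(t-d_j(t))}+(D_A^{-1}b)_i,\qquad i=\sigma_t,
\]
and keeps the other components. Here $x^{(t)}=x^{(0)}$ for $t<0$, and $s$ may depend on the scheme. This is the chaotic relaxation of \cite{CM}, restricted to almost cyclic orders.

Call two cycles \emph{commensurable} if $\gamma(C)^a=\gamma(C')^{a'}$ for some positive integers $a,a'$. This is an equivalence relation.

\begin{theorem}\label{delay}
Let $A\in\mathbb{C}^{n\times n}$ be nonsingular with nonzero diagonal entries. Every scheme with bounded delays converges if and only if $A$ is a general $H$-matrix and each critical component contains two incommensurable cycles.
\end{theorem}

\begin{proof}
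\emph{Sufficiency.} Fix a scheme and put $T=2s$. Let $y(t)$ be the error written at step $t$. For $t>T$, the value of $x_j$ used at step $t$ was written at a step $\pi_j(t)\in[t-T,t-1]$. If $i=\sigma_t$ lies in the component $K$, then
\begin{equation}\label{rec}
y(t)=\sum_{j\in K}b_{ij}\,y(\pi_j(t))+\eta(t),
\end{equation}
where $\eta(t)$ comes from the other components. We show that there are $R$ and $\theta<1$ such that, for large $t$,
\begin{equation}\label{contr}
|y(t)|\le\theta\max_{t-R\le t'<t}|y(t')|+R\max_{t-R\le t'\le t}|\eta(t')|,
\end{equation}
the maxima being over steps in $K$. Convergence then follows by induction over the components. For noncritical $K$, (\ref{contr}) is immediate from (\ref{norm}).

Let $K$ be critical. Any two cycles in $K$ are joined by a chain of cycles in which consecutive ones meet. So there are incommensurable cycles $C,C'$ through a common index $v$. Let $\gamma,\gamma'$ be their phases.

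Starting at a step that relaxes $i$, any walk from $i$ leads, through the maps $\pi_j$, to an earlier step. We claim that from each late step in $K$ there are two walks of bounded length that have different phases and lead to the same step. By first following a path to $v$, we may start at a step $t_0$ that relaxes $v$.

Suppose that $\gamma$ and $\gamma'$ are multiplicatively independent. The $(k+1)^2$ walks $C^a{C'}^{a'}$, $0\le a,a'\le k$, have distinct phases. They lead to at most $2knT+1$ different steps. A large fixed $k$ proves the claim.

Otherwise $\gamma^p{\gamma'}^{p'}=1$ with $(p,p')\ne(0,0)$. Since $C$ and $C'$ are incommensurable, we can take $p,p'\ge0$, and one of the phases, say $\gamma$, is not a root of unity. The closed walk $Z=C^p{C'}^{p'}$ has phase $1$. Let $m$ be $T$ times its length, and put $t_1=t_0-mnT$. For each $a=0,\dots,m$, follow $C^a$, which does not pass below $t_1$. Then append copies of $Z$ until the step reached is at most $t_1$. These $m+1$ walks have the distinct phases $\gamma^a$ and end among the $m$ steps in $(t_1-m,t_1]$. This proves the claim.

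Let $\omega,\omega'$ be the two walks from step $t$, both ending at step $t^*$. Substitute (\ref{rec}) into itself until all terms refer to steps at most $t^*$. Apart from the terms in $\eta$, this writes $y(t)$ as a sum over walks. The coefficient $b_\omega$ of a walk is the product of the entries along it, and the moduli of the coefficients sum to one. Both $\omega$ and $\omega'$ occur, and combining them lowers that sum by
\[
|b_\omega|+|b_{\omega'}|-|b_\omega+b_{\omega'}|>0 .
\]
Only finitely many pairs of walks can arise, and $t-t^*$ is bounded. This gives (\ref{contr}).

\emph{Necessity.} Suppose that a component has $\rho_K>1$, or is critical with all cycles commensurable. As in Lemma \ref{comp}, we may assume $K=\nn$. We first construct a scheme indexed by all integers, with an error sequence that does not tend to zero. The idea of keeping several rotated copies of each value available comes from \cite{CM}.

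Let $F$ be a finite group of roots of unity. Assign to each arc an element $f_{ij}\in F$ and an integer $m_{ij}$, such that the $m_{ij}$ have positive sum on every cycle. The lengths $m_{ij}-1/n$ have no negative cycle. So shortest paths provide real numbers $u_i$ with $m_{ij}+u_i-u_j>0$ on all arcs.

Take one step for each triple $(i,k,\zeta)\in\nn\times\mathbb{Z}\times F$. It relaxes $i$ and uses the values written at the steps $(j,k-m_{ij},\zeta/f_{ij})$. Arrange the steps by increasing $k+u_i$, breaking ties arbitrarily. Every step then uses earlier steps only, and gaps and delays are bounded. The values $\mu^k\zeta v_i$ satisfy the error recursion provided that
\begin{equation}\label{mode}
v_i=\sum_jb_{ij}\,\mu^{-m_{ij}}f_{ij}^{-1}v_j\qquad(i\in\nn).
\end{equation}
We need a solution with $v\ne0$ and $|\mu|\ge1$.

If $\rho(|B|)>1$, take $m_{ij}=1$ and let $f_{ij}$ be an element of $F$ nearest to $g_{ij}$. For large $F$, the matrix $(b_{ij}/f_{ij})$ is close to $|B|$ and so has an eigenvalue $\mu$ with $|\mu|>1$.

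If $\rho(|B|)=1$, let $\Gamma$ be the group generated by the phases of the cycles. Let $w_i$ be the phase of a fixed walk from $i$ to $1$. Then $w_i^{-1}g_{ij}w_j$ is a quotient of the phases of two closed walks. So after a diagonal similarity all $g_{ij}$ lie in $\Gamma$. If $\Gamma$ is finite, take $F=\Gamma$, $f_{ij}=g_{ij}$, $m_{ij}=1$ and $\mu=1$. If $\Gamma$ is infinite, commensurability shows that it has rank one, so $\Gamma=\langle\mu\rangle\times F$ with $F$ finite. Write $g_{ij}=\mu^{m_{ij}}f_{ij}$. By commensurability the cycle sums of the $m_{ij}$ are nonzero and of one sign. Replacing $\mu$ by $\mu^{-1}$ if necessary makes them positive. In both cases $v=\one$ solves (\ref{mode}).

It remains to obtain failure from a single initial vector. Number the steps by $t\in\mathbb{Z}$, and put
\[
(\mathcal{A}y)(t)=y(t)-\sum_jb_{\sigma_tj}\,y(\pi_j(t)).
\]
Let $z=(I-B)^{-1}\one$. Define $y^\tau$ by $y^\tau(t)=z_{\sigma_t}$ for $t<\tau$ and $(\mathcal{A}y^\tau)(t)=0$ for $t\ge\tau$. This is the error sequence of the scheme started at step $\tau$ with initial error $z$. Also $(\mathcal{A}y^\tau)(t)=1$ for $t<\tau$. So $y^{\tau+1}-y^\tau$ vanishes before $\tau$, and $\mathcal{A}$ maps it to the unit impulse at $\tau$.

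Take the solution constructed above and set it to zero for $t<0$. Its image under $\mathcal{A}$ has finite support. It is therefore a finite linear combination of the sequences $y^{\tau+1}-y^\tau$. Since it does not tend to zero, some $y^\tau$ does not tend to zero.
\end{proof}

For a real matrix all cycles are commensurable, and Theorem \ref{delay} becomes the condition $\rho(|B|)<1$ of \cite{CM}. For complex matrices the typical behaviour at $\rho(|B|)=1$ is the opposite.

\begin{corollary}
Fix the moduli of the entries of an irreducible mixed $H$-matrix whose graph is not a single cycle. For almost every choice of their arguments, the matrix is nonsingular, the Gauss-Seidel method converges in every free order, and every scheme with bounded delays converges.
\end{corollary}

\begin{proof}
Choose two distinct cycles. Each has an arc that the other lacks, so their phases are multiplicatively independent almost everywhere. Then the cycles are incommensurable, and (\ref{rayeq}) fails for all $r$ and $\lambda$. Apply Lemma \ref{wie} and Theorems \ref{main2} and \ref{delay}.
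\end{proof}

\section{Examples}

All values in this section are exact. The first three examples use
\[
A(h_1,h_2)=\begin{bmatrix}1&0&-1\\0&1&-1\\-h_1&-h_2&1\end{bmatrix},
\]
for which $\det A=1-h_1-h_2$ and $\rho(|B|)^2=|h_1|+|h_2|$. There are two cycles, with phases $\gamma_l=h_l/|h_l|$. Cycle $l$ has $a_l=1$ ascent if $r(l)\ne r(3)$, and $a_l=0$ otherwise. The nonzero eigenvalues of $H_r$ are the solutions of $h_1\lambda^{-a_1}+h_2\lambda^{-a_2}=1$.

\begin{example}
Let $|h_1|=|h_2|=1/2$ and $(\gamma_1,\gamma_2)\ne(1,1)$. By Theorem \ref{main1}, all almost cyclic orders converge if and only if $\gamma_1\ne\gamma_2$. By Theorem \ref{main2}, all free orders converge if and only if $1,\gamma_1,\gamma_2$ are distinct. Together with Theorem \ref{delay} this gives Table 6.1, which shows that the three notions of convergence are different. The second row is the matrix $A_1$ of Example \ref{ex1}, up to a row scaling.

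\begin{center}
Table 6.1. Convergence for $A(\gamma_1/2,\gamma_2/2)$.\\[3pt]
\begin{tabular}{c|c|c|c}
$(\gamma_1,\gamma_2)$&all almost cyclic orders&all free orders&all bounded delays\\\hline
$(-1,-1)$&no&no&no\\
$(1,-1)$&yes&no&no\\
$(\iu,-1)$&yes&yes&no\\
$(1,e^{\iu})$&yes&no&yes\\
$(-1,e^{\iu})$&yes&yes&yes
\end{tabular}
\end{center}
\end{example}

\begin{example}
The reduction to single sweeps fails outside the class of general $H$-matrices. Relaxing $2$ and then the pair $1,3$ a total of $m$ times multiplies the third component of the error by
\[
\lambda_m=h_1^m+h_2(1+h_1+\dots+h_1^{m-1}).
\]
Let $h_1=-h_2=h\in(1/2,1)$. All cyclic orders have spectral radius $0$, but $|\lambda_m|\to h/(1-h)>1$. So Theorem \ref{main1} fails for matrices with $\rho(|B|)$ arbitrarily close to $1$.

Let $h_1=2\iu/3$ and $h_2=-2/3$. The possible values of $\rho(H_r)$ are $2\sqrt2/3$, $2/\sqrt{13}$, $2/5$ and $0$, all less than one. But $\lambda_2=-(10+4\iu)/9$. So Theorem \ref{main2} also needs its hypothesis.
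\end{example}

\begin{example}\label{exsgs}
The matrix $A(-1/2,-1/2)$ is irreducible, has determinant $2$, and is diagonally dominant with equality in every row. One SGS iteration maps the error $\one$ to $-\one$. This agrees with Theorem \ref{sgs} and contradicts \cite[Theorem 4.16]{Z}.
\end{example}

\begin{example}
For the matrix $A_2$ of Example \ref{ex1}, the $2$-cycles on $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have phases $-1$, $1$ and $1$. In (\ref{rayeq}) the first would force $\lambda=-1$ and $r(1)\ne r(2)$. The other two would then force $r(1)=r(3)=r(2)$. So $A_2$ is not an $r$-ray matrix for any $r$, and the method converges in every free order. Since $A_2$ is a real mixed $H$-matrix, some scheme with bounded delays fails for it.
\end{example}

\section{Conclusions}

For a nonsingular general $H$-matrix, if some time-varying order fails to converge, then some stationary method fails too. It is a cyclic method when the order is almost cyclic, and a block method when the order is free. The ray patterns found in \cite{Z} for one sweep, taken over all rankings, are therefore the only obstructions. For irreducible matrices they are also exactly the patterns on which Ostrowski's condition is necessary. With bounded delays and almost cyclic orders, the obstruction for a general $H$-matrix is the commensurability of all cycles in a critical component.

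Two questions are not answered here. The rate in Theorem \ref{main2} comes from a compactness argument and is not explicit. We have also not characterized convergence for complex matrices when delays are combined with free orders.

\end{document}
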